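# Sharp Limits of Static Consensus Gains and the Cost of Q-Function Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much can be gained over Q-function (Riccati) certificates for dynamic consensus of linear discrete-time agents with a common static gain. Performance is measured by the Laplacian eigenratio below which every connected undirected weighted graph admits consensus at a prescribed rate. An upper bound is derived from the open-loop characteristic polynomial and the number $m$ of inputs. When no open-loop mode decays faster than the prescribed rate, static gains tolerate at most $m^2$ times the eigenratio certified with the best weights, and at most $m$ times if only one mode is too slow. Both constants are optimal for every $m$. When one mode is too slow and all others are strictly faster than required, the bound is the exact threshold for single-input agents and for two-input agents that satisfy a generic controllability condition. Finally, for gains certified from $l$ noise-free transitions of an $n$-state agent, the eigenratio bounds hold with $m$ replaced by $l-n$.

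## I. Introduction

Discrete-time agents with unstable dynamics cannot synchronize over every connected network. One feedback gain must stabilize all disagreement modes, and this becomes impossible when the nonzero Laplacian eigenvalues are spread too widely. The tolerable spread is therefore a basic measure of a consensus design.

For single-input agents with no eigenvalue inside the unit circle, You and Xie [2] found the exact threshold by a determinant argument and showed that a Riccati design attains it. Riccati-based sufficient conditions were developed further in [3], [4]. Dynamic filters relax the threshold [5], in line with gain margin theory for dynamic compensators [6] and with momentum methods in optimization [7], [8]. Topological obstructions to describing robust state feedback by linear matrix inequalities (LMIs) appear in [9]. To the best of our knowledge, these works leave open the sharp limit of a static gain when the agents have several inputs or stable modes.

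Babazadeh and Bajcinca [1] express a Riccati design through the Q-function of a synthetic linear quadratic regulator. They obtain LMIs for multi-input agents with a prescribed rate, enlarge the feasible region by a convex–concave iteration, and implement the design from $n+m$ measured transitions. All of their conditions use one Lyapunov matrix for every disagreement mode.

This paper asks how far any static gain can go beyond those conditions on undirected graphs. A mode is called slow, critical or fast according to whether it decays more slowly than, exactly at, or faster than the prescribed rate. The contributions are as follows.

(i) An eigenratio bound is proved for every agent with a slow mode, even if the gain is tuned to the graph (Theorem 1).

(ii) Without fast modes, a closed-form bound follows for the product of the $j$ largest slow modes (Theorem 2). Explicit agents attain it at every eigenratio whenever $j$ divides $m$ (Theorem 3).

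(iii) With one slow mode and all others fast, the bound in (i) is exact for one input and, generically, for two inputs (Theorem 4).

(iv) Without fast modes, the worst-case loss of the optimally weighted certificate of [1] is exactly $m^2$. It is exactly $m$ among such agents with one slow mode or an invertible input matrix (Theorem 5).

(v) The bounds in (i) and (ii) extend to short noise-free experiments. For some agents, all $n+m$ transitions are needed to reach the model-based threshold (Theorem 6).

**Notation:** The open unit disk is $\mathbb D$ and the spectral radius is $\rho(\cdot)$. For a polynomial $p$ of degree $n$ in $z$, let $p^\#(z)=z^np(1/z)$. The Chebyshev polynomials of the first and second kind are $T_j$ and $U_j$. The map $\Theta(t)=(t+1)/(t-1)$ is a decreasing involution of $(1,\infty)$. Blaschke products are finite and may include a unimodular constant.

## II. Problem Formulation

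Consider $N$ agents on a connected undirected graph with nonnegative weights $a_{ij}$,
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad u_i(k)=-K\sum_j a_{ij}\big(x_i(k)-x_j(k)\big),$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and the coupling gain is absorbed in $K\in\mathbb R^{m\times n}$. Let $\lambda_2\le\dots\le\lambda_N$ be the nonzero Laplacian eigenvalues. The eigenratio is $\lambda_N/\lambda_2$.

Fix a rate $\mu\ge1$ and put $A_\mu=\mu A$, $B_\mu=\mu B$. As in [1], consensus at rate $\mu$ means
$$\rho(A_\mu-\lambda_iB_\mu K)<1,\qquad i=2,\dots,N. \tag{1}$$
An eigenvalue of $A_\mu$ is a *slow*, *critical* or *fast* mode if its modulus is greater than, equal to or less than one.

**Assumption 1.** The pair $(A,B)$ is controllable, $B$ has rank $m$, and the number $n_s$ of slow modes is at least one.

Let $\chi(z)=\det(zI-A_\mu)$. Let $M_j$ be the product of the $j$ largest moduli of the slow modes, and let $M=M_{n_s}$.

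**Definition 1.** A number $\kappa\ge1$ is *attainable* if every connected undirected graph with eigenratio at most $\kappa$ admits a gain satisfying (1). The gain may depend on the graph. The supremum of the attainable numbers is $\kappa^*$.

For weights $Q\succ0$ and $\gamma>0$, the design in [1] uses the positive definite solution of
$$P=Q+A_\mu^TPA_\mu-\Xi,\qquad \Xi=H_{12}H_{22}^{-1}H_{12}^T, \tag{2}$$
where $H_{12}=A_\mu^TPB_\mu$ and $H_{22}=\gamma I+B_\mu^TPB_\mu$ are blocks of the Q-function. The gain is $K=cH_{22}^{-1}H_{12}^T$ with $c>0$. Theorem 5 of [1] seeks $c$ such that
$$(A_\mu-\lambda B_\mu K)^TP(A_\mu-\lambda B_\mu K)\prec P \tag{3}$$
at every nonzero Laplacian eigenvalue $\lambda$. Theorems 4 and 6 of [1] give LMI conditions for the same purpose.

**Definition 2.** The certified threshold $\kappa_Q$ is the supremum of the $\kappa$ for which some $Q,\gamma,c$ satisfy (3) at $\lambda=1$ and $\lambda=\kappa$.

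Since (3) is convex in $\lambda$, we have $\kappa_Q\le\kappa^*$. Throughout, an eigenratio $\kappa>1$ is parametrized by
$$\kappa=\coth^2(g/2),\qquad \sigma=\cosh g=\Theta(\kappa),\qquad r=e^{-g}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
The substitution $x=\sigma-\lambda$ maps $[\sigma-1,\sigma+1]$, whose endpoints have ratio $\kappa$, onto $[-1,1]$. The open loop corresponds to $x=\sigma$.

## III. Preliminaries

This section locates the certified threshold and then relates gains to polynomials in two variables.

**Lemma 1** ([10, Lemma 5.4]). Under Assumption 1, let $\gamma>0$ and $0<\beta<1$. With $\Xi$ defined from $P$ as in (2), the equation $P=I+A_\mu^TPA_\mu-(1-\beta^2)\Xi$ has a solution $P\succ0$ if $\beta<1/M$. If $B$ is invertible, $\beta<1/M_1$ suffices.

**Lemma 2.** (a) $\Theta(M)\le\kappa_Q\le\Theta(M_1)$, and $\kappa_Q=\Theta(M_1)$ if $B$ is invertible.

(b) Suppose $\pi$ has full row rank, $\pi A_\mu=A_1\pi$, $\operatorname{rank}\pi B=1$ and $|\det A_1|>1$. Then $\kappa_Q\le\Theta(|\det A_1|)$.

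**Proof:** For the lower bounds, take $\beta=1/\Theta(\kappa)$, $c=2/(1+\kappa)$ and $P$ from Lemma 1. Then $P$ solves (2) with $Q=I+\beta^2\Xi$. For $\lambda\in[1,\kappa]$,
$$P-(A_\mu-\lambda B_\mu K)^TP(A_\mu-\lambda B_\mu K)\succeq Q-(1-c\lambda)^2\,\Xi\succeq I .$$

For the upper bounds, note that an affine function of $\lambda$ with norm at most one at $1$ and $\kappa$ has norm at most $\Theta(\kappa)$ at $0$. Applying this to $A_\mu-\lambda B_\mu K$ in the norm defined by $P$ gives $M_1\le\Theta(\kappa)$.

For (b), let $J$ be the right inverse of $\pi$ whose range is $P$-orthogonal to $\ker\pi$. At $\lambda=1,\kappa$, the matrix
$$\pi(A_\mu-\lambda B_\mu K)J=A_1-\lambda\pi B_\mu KJ$$
is a contraction for the norm $v\mapsto\|Jv\|_P$. Its determinant is affine in $\lambda$, so $|\det A_1|\le\Theta(\kappa)$. ∎

The upper bounds in Lemma 2 hold for any gain and any common Lyapunov matrix. The lower bounds are already reached by the LMIs of [1, Theorem 4], which for real spectra read $Q\succeq\beta^2\Xi$ and $|1-c\lambda_i|\le\beta$.

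**Definition 3.** A real polynomial $p(z,x)$ is *admissible* if it has total degree $n$, the coefficient of $z^n$ is one, and its degree in $x$ is at most $m$. It is *interval stable* if all roots of $p(\cdot,x)$ lie in $\overline{\mathbb D}$ for every $x\in[-1,1]$.

**Lemma 3.** If $\kappa>1$ is attainable, there is an admissible, interval stable $p$ with $p(\cdot,\sigma)=\chi$.

**Proof:** Any numbers $\nu_2>\dots>\nu_N>0$ form the nonzero spectrum of a connected weighted graph. Indeed, let $\Pi_j$ be $I_j-\frac1j\mathbf 1\mathbf 1^T$ padded with zeros. These are nested orthogonal projections, so $\sum_{j=2}^N(\nu_j-\nu_{j+1})\Pi_j$, with $\nu_{N+1}=0$, is a Laplacian with that spectrum.

Choose increasing finite subsets of $[\sigma-1,\sigma+1]$ with dense union. Let $K_i$ satisfy (1) on the $i$th subset. The polynomials $\det(zI-A_\mu+(\sigma-x)B_\mu K_i)$ are admissible and equal $\chi$ at $x=\sigma$. Their coefficients in $z$ have degree at most $m$ in $x$ and are eventually bounded at $m+1$ fixed points. A subsequence therefore converges, and the limit is interval stable by continuity of roots. ∎

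The next lemma converts polynomials back into gains. Its case $n=m$ is a known fact about determinantal representations [11]. The idea of linearizing at a degenerate gain comes from output feedback pole placement [12].

**Lemma 4.** Let
$$\tilde A=\operatorname{diag}(A_1,a_2,\dots,a_m),\qquad \tilde B=\begin{bmatrix}b_1&B_{12}\\0&I_{m-1}\end{bmatrix}$$
be real, where $(A_1,b_1)$ is a controllable single-input pair of order $n-m+1$. Suppose the $a_i$ are distinct and are not eigenvalues of $A_1$. Then every admissible $p(z,\lambda)$ with $p(z,0)=\det(zI-\tilde A)$ equals $\det(zI-\tilde A+\lambda\tilde BK)$ for some real $K$.

**Proof:** Put $G=(zI-\tilde A)^{-1}\tilde B$ and $\tilde\chi=\det(zI-\tilde A)$. The closed-loop polynomial is
$$\tilde\chi\det(I+\lambda KG)=\tilde\chi+\sum_{j=1}^m\lambda^jc_j(K).$$
Each $c_j$ is homogeneous of degree $j$ in $K$ and takes values in the polynomials in $z$ of degree at most $n-j$.

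Partition the state as $\xi=(\xi_1,\xi_2,\dots,\xi_m)$ according to the blocks of $\tilde A$. Let $e_i$ be the standard basis of $\mathbb R^m$, and define $K_0\xi=\sum_{i\ge2}\xi_ie_{i-1}$. Then $L=K_0G$ satisfies $Le_1=0$ and $Le_i=e_{i-1}/(z-a_i)$. Thus every $c_j(K_0)$ vanishes, and the derivative of $c_j$ at $K_0$ in the direction $\Delta$ is $(-1)^{j-1}\tilde\chi\operatorname{tr}(\Delta GL^{j-1})$.

Fix $j$. Consider the directions $\Delta\xi=(v^T\xi_1)e_j$ with $v$ arbitrary, and $\Delta\xi=\xi_ie_{i+j-1}$ with $2\le i\le m-j+1$. They give zero derivative for $c_{j+1},\dots,c_m$. For $c_j$, the respective traces are
$$\frac{v^T(zI-A_1)^{-1}b_1}{\prod_{l=2}^j(z-a_l)},\qquad \frac1{\prod_{l=i}^{i+j-1}(z-a_l)} .$$
The first family spans a space of dimension $n-m+1$ and has no poles at $a_{j+1},\dots,a_m$. Each member of the second family introduces one new such pole. Together they span a space of dimension $n-j+1$, as required for $c_j$.

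The derivative of $(c_1,\dots,c_m)$ is therefore onto, and the image of this map contains a neighborhood of zero. By homogeneity, the map is surjective. ∎

## IV. Model-Based Limits of Dynamic Consensus

Define
$$r_m=\min\{|z|:\ z\in\mathbb C,\ |z^m\chi(z)|\ge|\chi^\#(z)|\}.$$
Since $\chi^\#(0)=1$ and $\chi^\#$ vanishes at the reciprocal of each slow mode, $0<r_m\le1/M_1$.

**Theorem 1.** Under Assumption 1, every attainable $\kappa>1$ satisfies
$$\chi^\#(z)\ne0\quad\text{and}\quad\left|\frac{\chi(z)}{\chi^\#(z)}\right|\le r^{-m}\qquad\text{for }|z|<r. \tag{4}$$
Consequently,
$$\kappa^*\le\left(\frac{1+r_m}{1-r_m}\right)^2\le\Theta(M_1)^2. \tag{5}$$

**Proof:** We apply the argument behind Bernstein's lemma [13] to the all-pass function of the closed loop. Let $p$ be given by Lemma 3.

*Step 1: Degrees.* Expand at $z=0$:
$$\frac1{p^\#(z,x)}=\sum_{j\ge0}e_j(x)z^j,\qquad b(z,x)=\frac{p(z,x)}{p^\#(z,x)}=\sum_{j\ge0}b_j(x)z^j .$$
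The polynomial $p^\#$ has constant term one, and its coefficient of $z^j$ has degree at most $j$ in $x$. Hence $\deg e_j\le j$ and $\deg b_j\le m+j$.

*Step 2: Bounds on the interval.* For $x\in[-1,1]$, the roots $\zeta_i\in\overline{\mathbb D}$ of $p(\cdot,x)$ are closed under conjugation. Thus
$$p^\#=\prod_i(1-\bar\zeta_iz),\qquad b=\prod_i\frac{z-\zeta_i}{1-\bar\zeta_iz}.$$
It follows that $|e_j(x)|\le\binom{n+j-1}{j}$, that $|b(z,x)|\le1$ on $\mathbb D$, and that $|b_j(x)|\le1$.

*Step 3: Passage to the open loop.* Put $x(\omega)=(\omega+\omega^{-1})/2$, so that $x(r)=\sigma$. By Step 1, $\omega^je_j(x(\omega))$ is a polynomial in $\omega$. The maximum principle gives $|e_j(\sigma)|\le r^{-j}\binom{n+j-1}{j}$. Hence $1/\chi^\#$ is holomorphic for $|z|<r$.

Likewise, $\omega^{m+j}b_j(x(\omega))$ is a polynomial bounded by one on $\overline{\mathbb D}$. For fixed $|\eta|<1$, the series
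$$\Phi(\omega)=\sum_{j\ge0}\omega^{m+j}b_j(x(\omega))\,\eta^j$$
therefore converges uniformly on $\overline{\mathbb D}$. On the unit circle it equals $\omega^mb(\omega\eta,x(\omega))$, which has modulus at most one. Hence $|\Phi(r)|\le1$, which is (4) at $z=r\eta$.

Finally, (4) gives $|z^m\chi|<|\chi^\#|$ for $|z|<r$. Thus $r\le r_m$, and (5) follows. ∎

The last bound in (5) is the familiar gain margin limit of dynamic compensation [6]. The first bound measures how much of that margin $m$ static inputs can recover. To make it explicit, define
$$\Gamma_{m,j}(g)=\frac{\cosh\frac{(m+j)g}2}{\cosh\frac{(m-j)g}2},\qquad\text{so that}\qquad\frac1{\Theta(\Gamma_{m,j}(g))}=\tanh\frac{mg}2\,\tanh\frac{jg}2. \tag{6}$$

**Theorem 2.** Suppose Assumption 1 holds and there is no fast mode. Let $1\le j\le n_s$ and $\nu=\min(j,m)$. Then every attainable $\kappa>1$ satisfies
$$M_j\le\Gamma_{m,\nu}(g). \tag{7}$$
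In particular, $\kappa^*\le m\nu\,\Theta(M_j)$.

**Proof:** Let $a_1,\dots,a_n$ be the modes in order of decreasing modulus. Every factor of
$$\frac{\chi}{\chi^\#}=\prod_i\frac{z-a_i}{1-\bar a_iz}$$
has modulus at least one on $\mathbb D$.

Suppose first that $j\le m$. Let $W$ be the Blaschke product $\prod_{i\le j}(1-\bar a_iz)/(z-a_i)$, rotated so that $W(0)=1/M_j$. By (4), $|W|\ge r^m$ for $|z|<r$. The inequality is strict because $W$ is nonconstant.

Thus $V=(W-r^m)/(1-r^mW)$ is a Blaschke product of degree $j$ with no zero in $|z|<r$, and $V(0)>0$. Since $V(0)$ is the product of the moduli of these zeros, $V(0)\ge r^j$. Therefore
$$\frac1{M_j}\ge\frac{r^j+r^m}{1+r^{j+m}}=\frac1{\Gamma_{m,j}(g)} .$$

For $j>m$, we use the determinant argument of [2] in degree $m$. With $p$ from Lemma 3, the polynomial $p(0,x)$ has degree at most $m$ and is bounded by one on $[-1,1]$. Chebyshev's inequality gives $M_j\le|\chi(0)|\le T_m(\sigma)=\Gamma_{m,m}(g)$.

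The last assertion follows from (6), the inequality $\tanh(jt)\le j\tanh t$, and $\tanh^2(g/2)=1/\kappa$. ∎

If no eigenvalue of $A$ lies inside the unit circle, (7) gives the rate limit $\mu\le\Gamma_{m,1}(g)/\rho(A)$. It equals the single-input value $\sigma/\rho(A)$ at $m=1$ and increases to the dynamic value $e^g/\rho(A)$ as $m\to\infty$. The next theorem shows that every intermediate value is reached.

**Theorem 3.** Let $j$ divide $m$, and let $\kappa>1$ and $\mu\ge1$. There is a real agent with $n=m$, $B=I_m$, $j$ slow modes and $m-j$ critical modes such that
$$M_j=\Gamma_{m,j}(g),\qquad \kappa^*=\kappa .$$
For each $\kappa'\in(1,\kappa)$, a single gain satisfies (1) on all graphs with nonzero spectrum in $[1,\kappa']$.

**Proof:** We first construct, for each $\ell\ge1$ and $g>0$, a real $\ell\times\ell$ matrix $F(x)=G(xI-S)$ with three properties.

(a) $\rho(F(x))\le1$ on $[-1,1]$.

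(b) $F(\sigma)$ has the eigenvalue $a=\Gamma_{\ell,1}(g)$, and its other eigenvalues lie on the unit circle.

(c) Either $S$ is diagonal with entries in $(-1,1)$, or $S$ is $2\times2$ with nonreal eigenvalues.

For $\ell=1$, take $F(x)=x$. Let $\ell\ge2$, put $w=U_{\ell-1}(\sigma)>\ell$, and define
$$h=(w+1)z^2-2wxz+(w-1),\qquad e=U_{\ell-2}(x)z^2-2U_{\ell-1}(x)z+U_\ell(x).$$
The polynomial $p=z^{\ell-2}h+e$ has total degree $\ell$, and its coefficient of $z^\ell$ is a positive constant.

*Step 1: Interval stability.* Let $z=e^{\mathrm i\varphi}$ and $y=\cos\varphi$. The identities $U_\ell+U_{\ell-2}=2xU_{\ell-1}$ and $U_\ell-U_{\ell-2}=2T_\ell$ give
$$\frac h{2z}=w(y-x)+\mathrm i\sin\varphi,\qquad \frac e{2z}=(xy-1)U_{\ell-1}(x)-\mathrm i\,T_\ell(x)\sin\varphi .$$
Using $(1-xy)^2=(x-y)^2+(1-x^2)(1-y^2)$ and $T_\ell^2+(1-x^2)U_{\ell-1}^2=1$, we obtain
$$|h|^2-|e|^2=4\big(w^2-U_{\ell-1}(x)^2\big)(y-x)^2 .$$
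This is nonnegative on $[-1,1]$, where $|U_{\ell-1}|\le\ell$.

For $|x|<1$, both roots of $h$ lie in $\mathbb D$, since $0<w-1<w+1$ and $|2wx|<2w$. By Rouché's theorem, $z^{\ell-2}h+te$ has all its roots in $\mathbb D$ for $0\le t<1$. Letting $t\to1$, and then allowing $x\to\pm1$, shows that $p$ is interval stable.

*Step 2: Open-loop roots.* Since $U_i(\sigma)=\sinh((i+1)g)/\sinh g$, the sum-to-product formulas give
$$a(w+1)=U_\ell(\sigma),\qquad (w-1)/a=U_{\ell-2}(\sigma).$$
With $d=(w-1)/(a(w+1))\in(0,1)$, it follows that
$$h(z,\sigma)=(w+1)(z-a)(z-d),\qquad e(z,\sigma)=-(w+1)(z-a)(1-dz).$$
Hence the roots of $p(\cdot,\sigma)$ are $a$ and the solutions of $z^{\ell-2}(z-d)/(1-dz)=1$. The left side is a nonconstant Blaschke product, so these solutions lie on the unit circle.

*Step 3: Realization.* For $\ell\ge3$, the polynomial $p(0,x)=U_\ell(x)$ has $\ell$ distinct roots in $(-1,1)$. Let $S$ be the diagonal matrix of these roots. Lemma 4, with the roles of the variables exchanged, gives $2^{-\ell}p=\det(xI-S+zK_1)$ for a real $K_1$. The coefficient of $z^\ell$ shows that $K_1$ is invertible. Take $G=-K_1^{-1}$.

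For $\ell=2$, we have $p=(w+2)\big[(z-x)^2+\tau^2(1-x^2)\big]$ with $\tau^2=(w-2)/(w+2)$. Take
$$F(x)=\begin{bmatrix}x&\tau(x-1)\\ \tau(x+1)&x\end{bmatrix}.$$
Its determinant $\tau^2+(1-\tau^2)x^2$ has two nonreal zeros, so (c) holds. In both cases, $\det(zI-F(x))$ is a constant multiple of $p$, which proves (a) and (b).

*Step 4: Several slow modes.* Build $F$ for $\ell=m/j$ and the parameter $jg$. By (c), $T_j(x)I-S$ is a product of $j$ real affine matrix factors. In the diagonal case, this holds because $T_j-s$ has $j$ real roots for $|s|<1$. In the other case, it holds because $\mathbb R[S]\cong\mathbb C$.

Write $F(T_j(x))=F_1(x)\cdots F_j(x)$, and let $\mathcal F(x)$ have the block $F_i(x)$ in position $(i,i+1)$ modulo $j$, with zeros elsewhere. For $\ell=1$, this stores Chebyshev iteration [14] in the state. In general, $\mathcal F$ is affine and
$$\det(zI-\mathcal F(x))=\det\big(z^jI-F(T_j(x))\big).$$
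Set $A_\mu=\mathcal F(\sigma)$. Since $T_j(\sigma)=\cosh jg$ and $\Gamma_{\ell,1}(jg)=\Gamma_{m,j}(g)$, its modes are as claimed.

*Step 5: Strict stability.* Write $\mathcal F(\sigma-\lambda)=A_\mu-\lambda\mathcal K$. This matrix has spectral radius at most one for $\lambda\in[\sigma-1,\sigma+1]$. For small $\epsilon>0$,
$$A_\mu-\lambda(\mathcal K+\epsilon A_\mu)=(1-\epsilon\lambda)\Big(A_\mu-\frac{\lambda}{1-\epsilon\lambda}\mathcal K\Big).$$
The left side is thus Schur stable on an interval whose endpoint ratio tends to $\kappa$ as $\epsilon\to0$. Rescaling the gain proves $\kappa^*\ge\kappa$ and the last assertion. Theorem 2 gives $\kappa^*\le\kappa$, because $\Gamma_{m,j}$ is strictly increasing in $g$. ∎

Theorem 3 concerns specially chosen agents. The following result gives the threshold of a given agent.

**Theorem 4.** Suppose Assumption 1 holds, one mode is slow, and all others are fast. Suppose that either

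- $m=1$, or
- $m=2$, and the input direction that does not excite the slow mode has a reachable subspace of dimension $n-1$.

Then
$$\kappa^*=\left(\frac{1+r_m}{1-r_m}\right)^2,$$
and $r_m$ is the smallest modulus of a real root of $(\chi^\#)^2-z^{2m}\chi^2$.

**Proof:** The proof isolates one pole of an auxiliary function and moves it to the unit circle. After replacing $A$ by $-A$ if needed, write $\chi=(z-a)\psi$ with $a>1$. Let $s\le1/a$ be the smallest positive solution of $|z^m\chi|=|\chi^\#|$. In Steps 1–3, assume $\psi(1/a)\ne0$ and put $\sigma=(s+1/s)/2$.

*Step 1: Isolating the pole.* This is an elementary case of the theory of functions with one negative square [15]. The function $f=z^m\chi/\chi^\#$ is in lowest terms and has degree $n+m$. It is the quotient of the Blaschke products $z^m\psi/\psi^\#$ and $(1-az)/(z-a)$. By Rouché's theorem, it takes every value of modulus greater than one, including $\infty$, exactly once in $\mathbb D$.

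Put $\varepsilon=f(s)=\pm1$ and
$$C=\frac{1+\varepsilon f}{1-\varepsilon f}=\frac{\chi^\#+\varepsilon z^m\chi}{\chi^\#-\varepsilon z^m\chi}.$$
Then $C$ takes every value in the open left half-plane exactly once in $\mathbb D$. Moreover, $C=1+O(z^m)$, $C(1/z)=-C(z)$, and $C$ is imaginary on the unit circle away from its poles.

In any neighborhood of its pole $s$, the function $C$ takes all sufficiently large values. Uniqueness of preimages therefore shows that this pole is simple and is the only pole in $\mathbb D$. It also shows that $\operatorname{Re}C\ge0$ at points of $\mathbb D$ near any pole on the circle.

Let $\delta(z,x)=1-2xz+z^2$, and remove the pole at $s$ by writing
$$C=\alpha\,\frac{1-z^2}{\delta(z,\sigma)}+C_1 .$$
Here $\alpha>0$ because $C>0$ on $[0,s)$. The first term is imaginary on the circle, so the minimum principle gives $\operatorname{Re}C_1\ge0$ on $\mathbb D$. The symmetry $C_1(1/z)=-C_1(z)$ removes the pole at $1/s$ as well. Hence $C_1$ has degree $n+m-2$.

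*Step 2: Deforming the remainder.* We construct real polynomials $Y(z,x)$ and $E(z,x)$ with $Y/E=C_1$ at $x=\sigma$ and $E(0,x)=1$. They will have degree at most $n+m-2$ in $z$, and will be polynomials in $z$ and $xz$ of degree at most $m-1$ in $xz$.

For $m=1$, let $Y/E$ be $C_1$ in lowest terms, independent of $x$.

For $m=2$, we have $C_1=1-\alpha-2\alpha\sigma z+O(z^2)$. This function is nonconstant, so $\alpha<1$, and
$$C_1=(1-\alpha)\frac{1+zV}{1-zV}$$
for a real Blaschke product $V$ of degree $n-1\ge1$. Its value at zero is $\tau\sigma\in(-1,1)$, where $\tau=-\alpha/(1-\alpha)$. One step of Schur's algorithm gives $V=(\tau\sigma+zV_1)/(1+\tau\sigma zV_1)$. Here $V_1=q_1/q_0$ is a real Blaschke product of degree $n-2$, written in lowest terms with $q_0(0)=1$. Define
$$N_0=q_0+\tau xzq_1,\qquad N_1=z(\tau xq_0+zq_1),$$
$$Y=(1-\alpha)(N_0+N_1),\qquad E=N_0-N_1.$$
For $|x|\le1$, we have $|N_1|<|N_0|$ on $\mathbb D$, the ratio $N_1/N_0$ is a real Blaschke product, and $Y/E=1-\alpha-2\alpha xz+O(z^2)$.

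In both cases, set
$$\mathcal C(z,x)=\alpha\,\frac{1-z^2}{\delta(z,x)}+\frac{Y}{E}.$$
For $|x|\le1$, the polynomial $\delta E$ has no zero in $\mathbb D$. Also $\operatorname{Re}\mathcal C\ge0$ on $\mathbb D$, because
$$\frac{\delta}{1-z^2}=\frac{1-x}2\,\frac{1+z}{1-z}+\frac{1+x}2\,\frac{1-z}{1+z}.$$
Finally, $\mathcal C=1+O(z^m)$ and $\mathcal C(1/z,x)=-\mathcal C(z,x)$.

*Step 3: The closed-loop polynomial.* Let $q=\frac12\delta E\,(1+\mathcal C)$. This is a polynomial in $z$ and $xz$ of degree at most $m$ in $xz$, with $q(0,x)=1$. For $|x|\le1$ it has no zero in $\mathbb D$. Since $1+\mathcal C=O(z^{-m})$ at infinity, its degree in $z$ is at most $n$.

At $x=\sigma$, the polynomial $\delta E$ is a multiple of the reduced denominator $\chi^\#-\varepsilon z^m\chi$ of $C$. Degrees and constant terms force equality, so $q(z,\sigma)=\chi^\#$.

Thus $p=z^nq(1/z,x)$ is admissible and interval stable, with $p(\cdot,\sigma)=\chi$. After a change of state and input coordinates, $(A_\mu,B_\mu)$ has the form required by Lemma 4. We obtain a gain with $\rho(A_\mu-\lambda B_\mu K)\le1$ on $[\sigma-1,\sigma+1]$. The endpoint ratio of this interval is $((1+s)/(1-s))^2$.

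*Step 4: Strict stability.* Apply Steps 1–3 with $t\mu$ in place of $\mu$. The hypotheses, including the one on $\psi$, hold for all $t>1$ sufficiently close to one. The resulting gains satisfy $\rho(A_\mu-\lambda B_\mu K)\le1/t$.

The corresponding roots satisfy $\liminf_{t\downarrow1}s_t\ge s$, since a strict inequality on a compact interval survives small perturbations. Hence $\kappa^*\ge((1+s)/(1-s))^2$. As $s\ge r_m$, comparison with (5) gives $s=r_m$ and completes the proof. ∎

We can now quantify the conservatism of the certificate.

**Theorem 5.** Suppose Assumption 1 holds and there is no fast mode. Then
$$\kappa_Q\le\kappa^*\le m^2\kappa_Q .$$
If, in addition, $n_s=1$ or $B$ is invertible, then $\kappa^*\le m\kappa_Q$. For every $m$ and $\mu$, neither constant can be reduced.

**Proof:** Lemma 2(a) and Theorem 2 give the inequalities. Use $j=1$ when $B$ is invertible and $j=n_s$ otherwise.

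*Step 1: The constant $m$.* The agent of Theorem 3 with $j=1$ has one slow mode and invertible $B$. By Lemma 2(a) and (6),
$$\frac{\kappa^*}{\kappa_Q}=\frac{\tanh(mg/2)}{\tanh(g/2)},$$
which tends to $m$ as $g\to0$.

*Step 2: The constant $m^2$.* Let $m\ge2$. Fix $\kappa>1$, $\epsilon\in(0,1)$ and $\vartheta<1$ with $X=\vartheta T_m(\sigma)>1$. We choose a Blaschke product
$$W(z)=z^m\prod_{i=1}^{m-1}\Big(\frac{z-t_i}{1-t_iz}\Big)^2=\frac{z^mq(z)}{q^\#(z)},\qquad q=\prod_i(z-t_i)^2,$$
and points $1-\epsilon<s_1<t_1<\dots<s_{m-1}<t_{m-1}<1$ such that $W(s_i)>1/X$ for every $i$.

This can be done inductively. Choose $s_i$ close to one, where the current product is close to one. Then choose $t_i$ so close to one that the new factor preserves all the strict inequalities.

Increase $\vartheta$ slightly, if needed, so that $1/X$ is not a critical value of $W$. Since $W(t_i)=0$, the equation $W=1/X$ has a solution in each interval $(s_i,t_i)$.

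The polynomial
$$p(z,x)=z^mq(z)-\vartheta T_m(x)q^\#(z)$$
is admissible with $n=3m-2$. By Rouché's theorem, all its roots lie in $\mathbb D$ for $x\in[-1,1]$.

The roots of $p(\cdot,\sigma)$ are the reciprocals of the solutions of $W=1/X$. They are simple, lie outside $\overline{\mathbb D}$, and have moduli with product $X$. Among them are $m-1$ real numbers $a_2,\dots,a_m$ in $(1,(1-\epsilon)^{-1})$.

Let $(A_1,b_1)$ be a real controllable single-input pair whose eigenvalues are the remaining roots. Set
$$A_\mu=\operatorname{diag}(A_1,a_2,\dots,a_m),\qquad B_\mu=\operatorname{diag}(b_1,I_{m-1}).$$
Lemma 4 gives $\kappa^*\ge\kappa$. Lemma 2(b), applied to the projection onto the first block, gives $\kappa_Q\le\Theta(|\det A_1|)$, where $|\det A_1|\ge X(1-\epsilon)^{m-1}$.

Letting $\epsilon\to0$ and $\vartheta\to1$ shows that the supremum of $\kappa^*/\kappa_Q$ is at least
$$\frac{\kappa}{\Theta(\cosh mg)}=\frac{\tanh^2(mg/2)}{\tanh^2(g/2)}.$$
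This tends to $m^2$ as $g\to0$. ∎

**Remark 1.** Fast modes cannot be allowed in Theorem 5. For a single-input agent with the two modes $a>1$ and $1/a$, we have $r_1=1/a$. Theorem 4 then gives $\kappa^*=\kappa_Q^2$, which is the square-root acceleration of momentum methods [7]. By (5), no agent with one slow mode exceeds $\kappa_Q^2$.

**Remark 2.** The thresholds are worst cases over all graphs with a given eigenratio. A particular graph with few distinct eigenvalues may do better. Theorem 1 is not attained by every agent. For example, if $m=1$ and $\chi=z^2-a$ with $a>1$, the determinant bound in Theorem 2 is stronger. Sharpness of (7) is not claimed when $j$ does not divide $m$.

## V. The Model-Free Limit

As in [1], let the columns of $D\in\mathbb R^{(n+m)\times l}$ be the measured state–input pairs of an agent, and let $X_D=[A\ B]D$ contain the successor states. A gain is *certified by the data* for a graph if (1) holds for every real pair $(A',B')$ with $[A'\ B']D=X_D$. Define $\kappa_D^*$ as in Definition 1, using only such gains.

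If $D$ has rank $n+m$, the data determine $(A,B)$ and $\kappa_D^*=\kappa^*$. The next theorem covers shorter experiments. Its rank argument is adapted from [16].

**Theorem 6.** Suppose Assumption 1 holds and $\kappa_D^*>1$. Then $d=\operatorname{rank}D-n$ satisfies $1\le d\le l-n$. Theorems 1 and 2 hold for data-certified gains with $m$ replaced by any integer $m'\ge d$. For the agents of Theorem 3 with $j=1$, we have $\kappa_D^*<\kappa^*$ whenever $l<n+m$.

**Proof:** Let $K$ be certified for a graph with two distinct nonzero eigenvalues, and let $\lambda$ be either one. Suppose $[\xi^T\ \eta^T]D=0$, and put $v=\xi-\lambda K^T\eta$.

The pairs $[A\ B]+t\,v[\xi^T\ \eta^T]$ are consistent with the data for all real $t$. Their closed-loop traces equal $\operatorname{tr}(A-\lambda BK)+t\|v\|^2$. Stability for all $t$ forces $v=0$. Using both values of $\lambda$ gives $\xi=0$ and $K^T\eta=0$.

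The left kernel of $D$ has dimension $m-d$, so $\operatorname{rank}K\le d$. A slow mode requires $K\ne0$, so $d\ge1$. The closed-loop polynomials in Lemma 3 now have degree at most $d$ in $x$. Such a degree bound is the only use of $m$ in Theorems 1 and 2.

For the last assertion, (6) shows that $\Gamma_{d,1}(g)<\Gamma_{m,1}(g)$ when $d<m$. ∎

In particular, an agent with one slow mode and no fast mode satisfies $\kappa_D^*\le(l-n)\kappa_Q$ whenever $\kappa_D^*>1$.

## VI. Numerical Results

The following values are evaluations of the formulas above. Examples 2 and 3 take the agents from [1], while the graphs range over the class in Definition 1.

### Example 1: A Two-State Extremal Agent

Let $\mu=1$, $B=I_2$ and
$$A=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad K=\begin{bmatrix}1&1\\1/3&1\end{bmatrix}.$$
The modes are $3$ and $1$, so $\kappa_Q=2$. With $x=2-\lambda$, the eigenvalues of $A-\lambda K$ are $x\pm\mathrm i\sqrt{(1-x^2)/3}$. They lie in $\mathbb D$ for $1<\lambda<3$. Theorem 2 shows that $\kappa^*=3$.

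### Example 2: A Two-Input Agent

The agent of [1, Example 2], at its rate $\mu=1.1$, has
$$\chi=z^3-1.65z^2+0.2904z+0.31944,$$
with modes approximately $1.166$, $0.819$ and $-0.335$. For an eigenvalue $\zeta$ of $A$ with left eigenvector $y$, the row $y^TB$ is a nonzero multiple of $[\,2.5-5\zeta\ \ 1\,]$. These rows are pairwise independent, so Theorem 4 applies.

With $t=r_2+1/r_2$, the relevant equation $\chi^\#+z^2\chi=0$ reduces to $t^2-2.65t+1.25984=0$. Its larger root gives $\kappa^*=(t+2)/(t-2)$.

### Example 3: A Single-Input Agent

The agent of [1, Example 3], at $\mu=1$, has
$$\chi=z^3-1.1z^2-0.2z+0.2,$$
with modes approximately $1.119$, $0.413$ and $-0.432$. The same reduction gives $t^2-0.9t-2.4=0$.

| Agent | $m$ | Best certificate $\kappa_Q$ | Best static gain $\kappa^*$ |
|---|---|---|---|
| Example 1 | 2 | $2$ | $3$ |
| Example 2 | 2 | $13.05$ | $138.4$ |
| Example 3 | 1 | $17.81$ | $64.3$ |

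In Examples 2 and 3, the gap exceeds $m^2$ because the agents have fast modes. No choice of $Q$, $\gamma$ or coupling gain in the certificate can close it.

## VII. Conclusion

For agents without fast modes on undirected graphs, static gains improve on the Q-function certificate by at most a factor $m^2$ in the tolerable eigenratio. The factor is $m$ when there is one slow mode or the input matrix is invertible, and both constants are optimal. For agents with one slow mode and all others fast, one real polynomial root gives the exact threshold with one input and, generically, with two. Short noise-free experiments obey the same upper bounds with a reduced number of inputs. Exact thresholds for general agents and sharp analogues for complex Laplacian spectra are not settled here.
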